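\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amssymb}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large UNIVERSAL TRACY--WIDOM INEQUALITIES\\ FOR THE LARGEST EIGENVALUE\\[1mm] OF THE GAUSSIAN $\beta$-ENSEMBLE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} For every $\beta>0$ the distribution function of the largest eigenvalue of the Gaussian $\beta$-ensemble of order $n$ is enclosed between two translates of $F_\beta(\zeta_n(x))$. Here $F_\beta$ is the Tracy--Widom distribution function and $\zeta_n$ is an explicit signed root of the large deviation rate. The inequalities contain no remainder terms and hold for all $n$ and all real $x$. With the edge of the spectrum at $2\sqrt n$, the shift is $c_\beta n^{-1/2}$; the constant $c_\beta$ depends on $\beta$ only and is not evaluated. Thus every quantile, however extreme, is located to within $c_\beta n^{-1/2}$. For $\beta=1$ this order cannot be improved.
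\end{quote}

\bigskip

Let $\Lambda_{n,\beta}$ be the largest of $n$ random points whose joint density is proportional to
\begin{equation}\label{dens}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\exp\Big\{-\frac\beta4\sum_{i=1}^n\lambda_i^2\Big\},\qquad \beta>0 .
\end{equation}
For $\beta=1,2,4$ these points are the eigenvalues of a Gaussian real symmetric, Hermitian or quaternion self-dual matrix. The law of $\Lambda_{n,\beta}$ is commonly replaced by its Tracy--Widom limit. For general $\beta$, J.\,Ram\'\i rez, B.\,Rider and B.\,Vir\'ag \cite{RRV} proved that
\begin{equation}\label{TW}
\PP\{\Lambda_{n,\beta}\leqslant 2\sqrt n+tn^{-1/6}\}\to F_\beta(t),\qquad n\to\infty,
\end{equation}
where $\ln(1-F_\beta(t))\sim-\frac23\beta t^{3/2}$ and $\ln F_\beta(-t)\sim-\frac1{24}\beta t^3$ as $t\to\infty$. Finer results on the tails of $F_\beta$ are given in \cite{DV}, \cite{Tails}.

Far from the edge this approximation has the wrong exponential order. There the right and left tails of $\Lambda_{n,\beta}$ behave, on the logarithmic scale, as $e^{-\beta I_n(x)/2}$ and $e^{-\beta J_n(x)/2}$ (see \cite{BDG}, \cite{BG}, \cite{DM}), where
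\begin{gather*}
I_n(x)=\int_{2\sqrt n}^x\sqrt{t^2-4n}\,dt,\qquad x\geqslant2\sqrt n,\\
J_n(x)=\int_x^{2\sqrt n}\sigma(t)\,dt,\quad \sigma(x)=\frac{(n-\omega^2)^2}{\omega},\quad
\omega=\frac{x+\sqrt{x^2+12n}}6,\qquad x\leqslant2\sqrt n .
\end{gather*}
Explicitly, $J_n(x)=n^2\big(\frac1{2\rho}-\frac94+\frac52\rho-\frac34\rho^2-\frac12\ln\rho\big)$ with $\rho=\omega^2/n$. For fixed $x/\sqrt n<2$ a full asymptotic expansion follows from \cite{BoG}; its matching with \eqref{TW} was examined heuristically in \cite{BEMN}. In the intermediate zone M.\,Ledoux and B.\,Rider \cite{LR} found the correct order of the exponents for $\beta\geqslant1$, and optimal constants in the exponents are studied in \cite{BBBK}, \cite{Bas}. The published results known to us on the rate in \eqref{TW}, or on the relative error in the intermediate zone, use determinantal or Pfaffian formulas and so concern $\beta=1,2,4$; see \cite{JM}, \cite{EKS}, \cite{Liu}.

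For the binomial law no division into zones is needed. A.\,M.\,Zubkov and A.\,A.\,Serov \cite{ZS}, completing the work of D.\,Alfers and H.\,Dinges \cite{AD}, showed that its distribution function at $k$ lies between the values of the normal distribution function $\Phi$ at the signed roots of twice the rate function, taken at $k$ and at $k+1$. In other words, once the rate function has been put into the argument of the limit law, only a small shift remains.

Here we prove that the same is true of $\Lambda_{n,\beta}$ for every $\beta$, with $F_\beta$ in place of $\Phi$. As in \cite{ZS}, the proof differentiates with respect to a parameter. Our parameter is the order $n$, which is made continuous by means of a parabolic equation; compare the dependence on the shape parameter of the gamma law in \cite{H}. This equation is a finite-$n$ counterpart of the one found for the limit law by A.\,Bloemendal and B.\,Vir\'ag \cite{BV}, and is of the quantum Painlev\'e type considered in \cite{N}.

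\medskip

\textbf{Theorem.} \textit{Let $C_{n,\beta}(x)=F_\beta(\zeta_n(x))$, where
$$
\zeta_n(x)=\big(\tfrac34I_n(x)\big)^{2/3}\ \ \text{for }x\geqslant2\sqrt n,\qquad
\zeta_n(x)=-\big(12J_n(x)\big)^{1/3}\ \ \text{for }x\leqslant2\sqrt n .
$$
For every $\beta>0$ there is a constant $c_\beta<\infty$ such that for all $n=1,2,\ldots$ and all real $x$
\begin{equation}\label{main}
C_{n,\beta}\Big(x-\frac{c_\beta}{\sqrt n}\Big)\leqslant\PP\{\Lambda_{n,\beta}\leqslant x\}\leqslant C_{n,\beta}\Big(x+\frac{c_\beta}{\sqrt n}\Big).
\end{equation}}

\medskip

Let us see how accurate these bounds are. Throughout the paper the constants in $O(\cdot)$ and $\asymp$ depend on $\beta$ only, unless $n$ is said to be fixed. We have $\zeta_n(x)=n^{2/3}\zeta_1(x/\sqrt n)$, where $\zeta_1$ is a $C^1$ bijection of the line, $\zeta_1'>0$, and $\zeta_1^{-1}(t)=2+t+O(t^2)$ for all $t$. Let $\chi$ have the law $F_\beta$ and be joined to $\Lambda_{n,\beta}$ by the quantile coupling. Then \eqref{main} means that $|\Lambda_{n,\beta}-\zeta_n^{-1}(\chi)|\leqslant c_\beta n^{-1/2}$ almost surely. In particular,
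$$
\big|n^{1/6}(\Lambda_{n,\beta}-2\sqrt n)-\chi\big|\leqslant c_\beta n^{-1/3}+O(n^{-2/3}\chi^2).
$$
This is an analogue of Tusn\'ady's inequality; it gives the rate $n^{-1/3}$ in \eqref{TW} in every Wasserstein metric $W_p$, $1\leqslant p<\infty$.

The density \eqref{dens} is log-concave on the cone of ordered points, so $\ln F_\beta$ and $\ln(1-F_\beta)$ are concave (cf.~\cite{BK}). By the tail asymptotics above, their slopes are $O(1+t^2)$ and $O(1+|t|^{1/2})$. Hence \eqref{main} implies
\begin{align*}
\ln\frac{\PP\{\Lambda_{n,\beta}>x\}}{1-C_{n,\beta}(x)}&=O\big(n^{-1/3}(1+\zeta_n^{1/2}(x))\big),&&2\sqrt n\leqslant x\leqslant3\sqrt n,\\
\ln\frac{\PP\{\Lambda_{n,\beta}\leqslant x\}}{C_{n,\beta}(x)}&=O\big(n^{-1/3}(1+\zeta_n^2(x))\big),&&0\leqslant x\leqslant2\sqrt n .
\end{align*}
So the relative error in the right tail tends to zero whenever $n\to\infty$ and $x/\sqrt n\to2$, that is, in the whole zone of moderate deviations.

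For $\beta=1$ and even $n$ it follows from \cite{JM} that the medians of $\Lambda_{n,1}$ and of $C_{n,1}$ differ by $\frac12n^{-1/2}+O(n^{-5/6})$. Thus the order of the shift in \eqref{main} is exact in this case.

\medskip

\textsl{Proof.} Put $\nu=2/\beta$, $L=\max(x,0)+\sqrt n$, and $\sigma(x)=0$ for $x>2\sqrt n$. Subscripts $x,w,y$ denote partial derivatives. For $w\geqslant0$ let
$$
H=w^2-xw+n,\qquad \LL f=f_x+\nu wf_{ww}+Hf_w .
$$
For $x<2\sqrt n$ put $\delta=(n-\omega^2)/\omega$. Since $3\omega^2-x\omega-n=0$, we have
\begin{equation}\label{om}
\begin{gathered}
x=2\omega-\delta,\qquad H|_{w=\omega}=2\omega\delta,\qquad H_w|_{w=\omega}=\delta,\\
\sigma=\omega\delta^2,\qquad \sigma'=-\omega\delta,\qquad \partial_n\sigma=\delta .
\end{gathered}
\end{equation}
In a) and b) we extend the distribution function to real $n$. In c) and d) we estimate its logarithmic derivative in $x$. In e) and f) we compare its derivatives in $n$ and in $x$; this comparison is integrated in g), and h) treats the remaining values of $n$ and $x$.

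\medskip

a) Let $n\geqslant2$ be an integer. Let $T$ be the symmetric tridiagonal matrix with diagonal $a_1,\ldots,a_n$ and off-diagonal $\sqrt{b_1},\ldots,\sqrt{b_{n-1}}$. The entries are independent, the $a_i$ are normal with variance $\nu$ and means $w,0,\ldots,0$, and $b_i/\nu$ has the gamma law with shape $(n-i)/\nu$. For $w=0$ the eigenvalues of $T$ have the density \eqref{dens}, see \cite{DE}. Put $G(x,w)=\PP\{T<x\}$ and $\langle f\rangle=\EE(f;\,T<x)$.

With respect to $\prod da_i\prod db_i/b_i$ the entries have a density proportional to
$$
\exp\frac1\nu\Big\{\sum(n-i)\ln b_i-\tfrac12\tr T^2+wa_1-\tfrac12w^2\Big\}.
$$
Differentiating (in the case of $x$, after shifting all $a_i$ by $x$), we get
$$
\nu G_x=\langle w-\tr T\rangle,\qquad \nu G_w=\langle a_1-w\rangle,\qquad \nu^2G_{ww}=\langle(a_1-w)^2-\nu\rangle .
$$
The set $\{T<x\}$ is invariant under two flows. The Toda flow $\dot a_i=b_i-b_{i-1}$, $\dot b_i=b_i(a_{i+1}-a_i)$, where $b_0=b_n=0$, preserves the spectrum and the reference measure. The flow $\dot a_1=a_1-x$, $\dot b_1=b_1$ multiplies the first row and the first column of $x-T$ by a positive number, and has divergence 1. Changing variables along these flows gives
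$$
\langle\tr T-na_1+wb_1\rangle=0,\qquad\langle\nu+n-1-b_1-(a_1-w)(a_1-x)\rangle=0 .
$$
Elimination of $\langle b_1\rangle$ yields $\LL G=0$.

Let $\Phi^*(x,w)=\Phi((x-w)/\sqrt\nu)$. Then $G\leqslant\Phi^*$. Moreover, if $T'$ is $T$ without its first row and column, then $G(x,w)=\EE\big(\Phi^*(x,w+b_1[(x-T')^{-1}]_{11});\,T'<x\big)$. Hence
\begin{equation}\label{term}
\sup_{w\geqslant0}|G(X,w)-\Phi^*(X,w)|\to0,\qquad X\to\infty .
\end{equation}

\medskip

b) Now let $n>1$ be real. Let $W_t$, $t\geqslant x$, solve
$$
dW_t=H(t,W_t)\,dt+\sqrt{2\nu W_t}\,d\mathsf B_t,\qquad W_x=w,
$$
where $\mathsf B$ is a Brownian motion. After an explosion all functions of $W_t$ are set equal to 0. If $f$ is smooth, $f\to0$ as $w\to\infty$ uniformly on $[x,X]$, and $\LL f$ is bounded above there, then Dynkin's formula holds:
\begin{equation}\label{Dyn}
f(x,w)=\EE f(X,W_X)-\EE\int_x^X\LL f(t,W_t)\,dt .
\end{equation}
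If $n\geqslant\nu$, then $W_t>0$ for $t>x$, and it is enough that $f$ be continuous for $w\geqslant0$ and of class $C^{1,2}$ for $w>0$.

We first solve $\LL G=0$ on $x\leqslant X$, with $X$ large, in the form
$$
G=\int_w^\infty u\,dw,\qquad u=e^{-(w-x)^2/2\nu}\psi .
$$
It suffices that $u_x+(\nu wu_w+Hu)_w=0$, that is,
\begin{equation}\label{psi}
\psi_x+\nu w\psi_{ww}+(n+\nu+xw-w^2)\psi_w+\frac{n-1}\nu(x-w)\psi=0 .
\end{equation}
We use two terminal conditions, corresponding to $\tau=0$ and $\tau=2X$:
$$
\psi(X,w)=\frac1{\sqrt{2\pi\nu}}\Big(\frac{1+\tau X}{1+\tau w}\Big)^{(n-1)/\nu}.
$$
The solutions are supplied by Laplace duality (cf.~\cite{HW}). Let $Y_0$ be $\tau\nu$ times a gamma variable with shape $(n-1)/\nu$, and let
$dY_t=(n-1+(X-t)Y_t-Y_t^2)\,dt+\sqrt{2\nu Y_t}\,d\mathsf B_t$. All moments of $Y_t$ are finite and continuous in $t$, and It\^o's formula shows that
$$
\psi(x,w)=\psi(X,0)\,\EE\exp\frac1\nu\Big\{-wY_{X-x}+\int_0^{X-x}\!\big[(n-1)(X-t)-(n+\nu)Y_t\big]dt\Big\}
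$$
satisfies \eqref{psi} and the terminal condition. This function is positive, smooth up to the boundary, and completely monotone in $w$. Denote the corresponding $G$ by $G^{X,\tau}$, and put
$$
v=G_x,\qquad g=-\nu\psi_w/\psi\geqslant0,\qquad r=v/u .
$$
Then $\nu u_w=(x-w-g)u$ and $v=\nu wu_w+Hu=(n-wg)u$. Differentiation of $\LL G=0$ gives
\begin{equation}\label{Luv}
\LL v=-wu,\qquad \LL u=-H_wu-\nu u_w=(g-w)u .
\end{equation}
So $\LL(v-u)\leqslant0$. As $r(X,w)=1+(n-1)/(1+\tau w)$, formula \eqref{Dyn} shows that
\begin{equation}\label{r}
1\leqslant r\leqslant n .
\end{equation}

Let $X\to\infty$. We have $G^{X,0}(X,w)=\Phi^*(X,w)$ and $\LL\Phi^*=(n-1)\Phi^*_w\leqslant0$. By \eqref{Dyn}, $G^{X,0}$ decreases in $X$ to a limit $G$. The terminal values of $G^{X,2X}$ differ from $\Phi^*(X,w)$ by $o(1)$ uniformly in $w$, so $G^{X,2X}$ has the same limit. By \eqref{term} and \eqref{Dyn}, for integer $n$ this limit is the function $G$ of part a).

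The convergence holds with all derivatives. Indeed, $\mu_j(x)=|\partial_w^j\psi(x,0)|$ majorizes $|\partial_w^j\psi(x,w)|$, and \eqref{psi} expresses $\mu_{j+1}$ linearly through $\mu_j'$, $x\mu_j$ and $\mu_{j-1}$, with a nonzero coefficient of $\mu_j'$. Since $ne^{-x^2/2\nu}\mu_0=G_x(x,0)$, the function $\mu_0$ is bounded in $L^1_{\rm loc}$ uniformly in $X$. Integrating against smooth cut-offs and using $\mu_j\geqslant0$, we obtain the same for all $\mu_j$, and hence for all $\mu_j'$. So the $\mu_j$ are locally bounded, uniformly in large $X$ and locally uniformly in $n$.

Finally, mark with a tilde the objects belonging to another value $\tilde n$. As $\LL\tilde G=(\tilde n-n)\tilde u$, formula \eqref{Dyn} gives
\begin{equation}\label{nn}
G^{X,0}-\tilde G^{X,0}=(\tilde n-n)\,\EE\int_x^X\tilde u^{X,0}(t,W_t)\,dt .
\end{equation}
Thus $G$ is nonincreasing in $n$, and so it is positive. The limiting $\psi$ is completely monotone and not identically zero, hence positive as well. Relations \eqref{Luv} and \eqref{r} hold for the limit.

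\medskip

c) Put $q=\nu u/G$, $s=\nu v/G=qr$ and $S=\nu u_x/u$. We show that the limit $G$ satisfies
\begin{equation}\label{mono}
q\geqslant w-x,\qquad q_w\geqslant0,\qquad s_w\geqslant0,\qquad S_w\leqslant1 .
\end{equation}
The first inequality holds because $\psi$ decreases in $w$. It is enough to prove each of the others for one of the two families $G^{X,\tau}$, on a strip $[x_0,X]\times[0,\infty)$. Below, $M$ denotes constants depending on the strip, on $n$ and on $\beta$.

We use the following maximum principle. Let $f$ be smooth on the strip, $f\geqslant-M(1+w)^j$, and $f(X,w)\geqslant0$. Suppose that at all points where $f<0$
$$
f_x+\nu wf_{ww}+bf_w+df=e,\qquad b\leqslant M,\quad d\leqslant M,\quad e\leqslant0,
$$
with $b\geqslant0$ if $w=0$. Then $f\geqslant0$. Indeed, for large $K$ and any $\varepsilon>0$, the function $f+\varepsilon e^{K(X-x)}(1+w)^{j+1}$ would violate the equation at a zero with the largest $x$; so it has no zeros.

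The definitions and $\LL G=0$ give
\begin{equation}\label{ric}
\begin{aligned}
S&=-\nu r_w+r(H-r)/w,& r_x&=w(S_w-1),\\
s&=\nu wq_w+Hq-wq^2,& q_x&=-s_w=-q(s-S)/\nu .
\end{aligned}
\end{equation}
Therefore
\begin{gather*}
r_x+\nu wr_{ww}+(2r-H)r_w+r(n-r)/w-w(r-1)=0,\\
q_x+\nu wq_{ww}+(\nu+H-2wq)q_w+(2w-x-q)q=0 .
\end{gather*}
Differentiating in $w$ and in $x$, we get four equations of the required form:
{\small
$$
\begin{array}{c|c|c|c}
f&b&d&e\\ \hline
-r_w&\nu+2r-H&2r_w+2g+x-3w-n/w&1-r-r(n-r)/w^2\\
-r_x&2r-H&2r_w+2g-w-n/w&wr_w\\
q_w&2\nu+H-2wq&4w-2x-4q-2wq_w&-2q\\
-q_x&\nu+H-2wq&2w-x-2q-2wq_w&-q-wq_w
\end{array}
$$}

Let us check the growth conditions. By complete monotonicity the ratios $|\partial_w^j\psi|/\psi$ do not increase in $w$. So $g$ and its $w$-derivatives are bounded, $q\leqslant M(1+w)$, and all four functions $f$ grow at most polynomially. Further, $r\geqslant1$ implies $\psi(x,w/2)\leqslant M\psi(x,w)$, whence
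$$
w\psi_{ww}(x,w)\leqslant2|\psi_w(x,w/2)|\leqslant M\psi(x,w),\qquad w|g_w|\leqslant M .
$$
So $r_w=-g-wg_w$ is bounded. Also $\nu(\ln u)_{ww}=-1-g_w<0$ for $w>M$, and thus $q_w\geqslant0$ for $w>M$. Together with \eqref{r} and $q\geqslant w-x$, this shows that $b$ and $d$ are bounded above in all four rows. In the first two rows $f\geqslant0$ at $w=0$; in the last two $b>0$ at $w=0$.

For the first two rows take $\tau=2X$. With $\eta=1/(1+\tau w)$, at $x=X$ we have $r=1+(n-1)\eta$ and, by \eqref{ric},
$$
S-w+X=(n-1)\big[(\nu+n-1)\tau\eta^2+(\tau-X)\eta+(1-\eta)/\tau\big].
$$
Both expressions decrease in $w$ if $X\geqslant1$, so $r_w\leqslant0$ and $r_x\leqslant0$ at $x=X$. The first row gives $r_w\leqslant0$ everywhere. The second then gives $r_x\leqslant0$, that is, $S_w\leqslant1$.

For the last two rows take $\tau=0$. At $x=X$ the function $G=\Phi^*$ is log-concave in $w$, and $s=nq$. The third row gives $q_w\geqslant0$ everywhere, and the fourth then gives $s_w\geqslant0$. This proves \eqref{mono}.

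From now on all functions refer to the limit $G$, unless marked by $X$. Since $sG=\int_w^\infty Su\,dw$, it follows from \eqref{mono} and \eqref{ric} that
$$
0\leqslant s-S\leqslant\frac1{G(x,w)}\int_w^\infty G(x,y)\,dy\leqslant\min\Big\{\frac\nu q,\ \max(x,0)+\sqrt{\pi\nu/2}\Big\}.
$$
Consequently,
\begin{equation}\label{sS}
0\leqslant s_w\leqslant1,\qquad S=s+O(L).
\end{equation}

\medskip

d) We next prove that for all real $x$ and $n>1$
\begin{equation}\label{s0}
-L\leqslant s(x,0)-\sigma(x)\leqslant\nu L .
\end{equation}
Fix $x$. There is a Lipschitz function $\hat q(w)$, $w\geqslant0$, such that
$$
H\hat q-w\hat q^2=\sigma,\qquad \hat q\geqslant w-x,\qquad 0\leqslant\hat q_w\leqslant1 .
$$
If $x\geqslant2\sqrt n$, take $\hat q=0$ up to the larger root of $H$, and $\hat q=H/w$ beyond it. If $x<2\sqrt n$, define $\hat q$ parametrically:
$$
w=\frac\omega\theta-\frac\delta{1-\theta},\qquad \hat q=\frac{\omega(1-\theta)^2}\theta,\qquad 0<\theta\leqslant\frac{\omega^2}n .
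$$
The three properties follow from \eqref{om} and the equalities
$$
\hat q-w+x=\omega\theta+\frac{\delta\theta}{1-\theta},\quad H-w\hat q=\frac{\delta^2\theta}{(1-\theta)^2},\quad
\hat q_w=\frac{\omega(\theta^{-2}-1)}{\omega\theta^{-2}+\delta(1-\theta)^{-2}} .
$$

Let $q_1,q_2$ be the functions $q,\hat q$ in either order, and let $s_i=\nu wq_i'+Hq_i-wq_i^2$. For $q$ this expression equals $s$, and for $\hat q$ it lies between $\sigma$ and $\sigma+\nu w$. Let $\pi$ be the probability measure on $(0,\infty)$ with density proportional to
$$
w^{n/\nu-1}\exp\Big\{\frac1\nu\int_0^w(y-x-2q_1(y))\,dy\Big\}.
$$
It has a Gaussian tail, since $q_1\geqslant w-x$. Integration by parts gives
$$
\int\big(\nu wf'+(H-2wq_1)f\big)\,d\pi=0
$$
if $f$ and $wf'$ grow polynomially. Taking $f=1$ we get $\int(n+xw-w^2)\,d\pi\geqslant0$, so $\int w\,d\pi\leqslant L$. Taking $f=q_1-q_2$ we get $\int(s_1-s_2)\,d\pi=\int wf^2\,d\pi\geqslant0$. By \eqref{sS}, $s(x,0)\leqslant s\leqslant s(x,0)+w$. The choice $q_1=q$ now yields the left inequality in \eqref{s0}, and the choice $q_1=\hat q$ yields the right one.

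Combining \eqref{sS} and \eqref{s0}, we obtain
\begin{equation}\label{apriori}
s=\sigma+O(L+w),\qquad S=\sigma+O(L+w).
\end{equation}

\medskip

e) Let $n\geqslant4+\nu$ and start $W$ at $W_x=0$. Put
$$
P(x,n)=G(x,0),\qquad v_0=v(x,0)>0,\qquad m(x,n)=\EE\int_x^\infty u\,dt .
$$
Here and below, integrands under the sign $\EE$ are evaluated at $(t,W_t)$. By \eqref{Dyn} and \eqref{Luv},
\begin{equation}\label{mart}
\EE G(t,W_t)=P(x,n),\qquad \EE v(t,W_t)\leqslant v_0,\qquad \EE\int_x^\infty W_tu\,dt\leqslant v_0 .
\end{equation}
For functions $A(x,w)$, $B(x,w)$, relations \eqref{Luv}, $v_w=-u_x$ and $\nu wu_w=v-Hu$ give
\begin{equation}\label{LAB}
\begin{aligned}
\LL(Av-Bu)={}&v\,\big[A_x+\nu wA_{ww}+HA_w-2B_w+B/w\big]\\
&+u\,\big[w(HB/w)_w-wA-2wA_wS-B_x-\nu wB_{ww}\big].
\end{aligned}
\end{equation}
This identity holds for $G^{X,\tau}$ also. We claim that $m$ is locally bounded and that
\begin{equation}\label{m}
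P(x,n)-P(x,\tilde n)=\int_n^{\tilde n}m(x,z)\,dz .
\end{equation}

By \eqref{nn} and the bounds in b), $u^{X,0}$ is continuous in $n$ and $-\partial_nG^{X,0}(x,0)=\EE\int_x^Xu^{X,0}dt$. To let $X\to\infty$ we need a uniform bound for the tail of this integral. Apply \eqref{LAB} to $G^{X,0}$ with $A=Kx$ and with a smooth $B(w)\in[0,2]$ equal to $\sqrt w$ for $w\leqslant1$ and to 0 for $w\geqslant2$. The part $Av$ contributes at most $K(n-xw)u$. For $w\leqslant1$ and $x\geqslant1$ the part $-Bu$ contributes
$$
\frac{3w^2-xw-n+\nu/2}{2\sqrt w}\,u\leqslant-\frac{xw+1}{2\sqrt w}\,u\leqslant-\sqrt x\,u .
$$
For $w\geqslant1$ and $x\geqslant1$ it contributes at most $K_1xu$, where $K_1=K_1(n,\beta)$, by \eqref{r}. Take $K=K_1+1$. Then $Av-Bu\geqslant0$ and $\LL(Av-Bu)\leqslant-\frac12\sqrt x\,u$ for all $x$ beyond some $x_1(n,\beta)$. By \eqref{Dyn}, for any $x_2\geqslant\max(x,x_1)$,
$$
\EE\int_{x_2}^X\sqrt t\,u^{X,0}dt\leqslant2Kx_2\sup_wv^{X,0}(x_2,w).
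$$
The right side is bounded in $X$, locally uniformly in $n$. Dominated convergence now proves the claim. In particular, $P$ is jointly continuous in $(x,n)$, and by the bounds in b) so is $v_0$.

\medskip

f) Let $D(x,n)=-\partial_n\zeta_n(x)/\partial_x\zeta_n(x)$, the slope of the level line of $\zeta$. The heart of the proof is the estimate
\begin{equation}\label{key}
\frac{m}{v_0}=D(x,n)+O(n^{-3/2}),\qquad x\geqslant0,\quad n\geqslant n_0(\beta).
\end{equation}
For $y>0$ put
$$
h=y^2+xy+n,\qquad R=\sqrt{h^2+4\sigma y},\qquad k=\frac2{R(R+h)},
$$
and define
\begin{gather*}
\alpha(x)=\int_0^\infty\frac{dy}R,\qquad \gamma(x)=\int_0^\infty yk\,dy,\qquad \varkappa(x)=\alpha'+\gamma,\\
A(x,w)=\int_0^\infty\frac{w}{y+w}\,k\,dy,\qquad B(x,w)=\int_0^\infty\frac w{y+w}\,\frac{dy}R .
\end{gather*}
These functions are of class $C^1$ in $x$, except $\varkappa$, which is continuous. They satisfy
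\begin{equation}\label{id}
HA_w-2B_w+B/w=\gamma,\qquad (HB/w)_w=\alpha-1/w+2\sigma A_w .
\end{equation}
To see this, note that
\begin{gather*}
H-h=(y+w)(w-y-x),\qquad h/R=1-2\sigma yk,\\
(yk)_y=(h-2yh_y)/R^3,\qquad h\,(yk)_y=1/R+2y(1/R)_y .
\end{gather*}
Integrating by parts, we find
$$
A_w=\int_0^\infty\frac{yk\,dy}{(y+w)^2}=\int_0^\infty\frac{(yk)_y}{y+w}\,dy,\qquad
2B_w-\frac Bw=\int_0^\infty\frac{h\,(yk)_y}{y+w}\,dy .
$$
So the left side of the first identity is $\int_0^\infty(w-y-x)(yk)_y\,dy=\gamma$. The left side of the second is
$$
\int_0^\infty\Big(1-\frac h{(y+w)^2}\Big)\frac{dy}R=\alpha-\int_0^\infty\frac{1-2\sigma yk}{(y+w)^2}\,dy,
$$
as required.

For $x\geqslant0$ we have $R\geqslant h\geqslant\max\{y^2+n,\ Ly+n/2\}$. As $|\sigma'|\leqslant n$, also $|R_x|\leqslant3y$. Hence $k\leqslant h^{-2}$, $k_x=O(yh^{-3})$ and $|(1/R)_x|\leqslant3yh^{-2}$. Using
$$
\int_0^\infty\frac{dy}{h^2}\leqslant\frac2{nL},\qquad\int_0^\infty\frac{y\,dy}{h^2}\leqslant\frac1{2n},\qquad\int_0^\infty\frac{2wy\,dy}{(y+w)^3}=1,
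$$
we obtain
\begin{gather*}
0\leqslant A\leqslant\frac2{nL},\qquad 0\leqslant B\leqslant\alpha\leqslant\frac\pi{2\sqrt n},\qquad (L+w)\,wA_w=O(n^{-1}),\\
|A_x|+w|A_{ww}|=O(n^{-2}),\qquad|B_x|+w|B_{ww}|=O(n^{-1}).
\end{gather*}

Consider $\Theta=(\alpha+A)v-Bu$. By \eqref{LAB} and \eqref{id},
\begin{align*}
\LL\Theta={}&v\,[\varkappa+A_x+\nu wA_{ww}]\\
&-u\,[1+wA+2wA_w(S-\sigma)+B_x+\nu wB_{ww}].
\end{align*}
In view of \eqref{r} and \eqref{apriori}, this is
$$
\LL\Theta=-u+\varkappa v-wAu+O(u/n).
$$
We have $\Theta(x,0)=\alpha v_0$. Also $\sup_w|\Theta|/v\to0$ as $x\to\infty$, so $\EE\Theta(X,W_X)\to0$ by \eqref{mart}. Thus \eqref{Dyn} and \eqref{mart} give
\begin{equation}\label{almost}
\big(1+O(n^{-1})\big)\,m=\alpha v_0+\EE\int_x^\infty\varkappa v\,dt+O(n^{-3/2})\,v_0 .
\end{equation}

If $x>2\sqrt n$, then $R=h$, $\varkappa=0$, and
$$
\alpha=\frac{2\operatorname{arcosh}(x/2\sqrt n)}{\sqrt{x^2-4n}}=-\frac{\partial_nI_n}{\partial_xI_n}=D .
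$$
This proves \eqref{key} for $x\geqslant2\sqrt n$.

Let $0\leqslant x<2\sqrt n$. Put $w=\omega$ in \eqref{id}. By \eqref{om}, at this point $(HB/w)_w=\delta(2B_w-B/w)$, and elimination of $A_w$ gives $\alpha+\delta\gamma=1/\omega$. Equivalently, $(\alpha\sigma)'=\varkappa\sigma-\partial_n\sigma$. Therefore
\begin{equation}\label{D}
D=\frac{\partial_nJ_n}\sigma=\alpha+\frac1{\sigma(x)}\int_x^{2\sqrt n}\varkappa\sigma\,dt .
\end{equation}
The function $n\varkappa$ depends only on $x/\sqrt n$. It is smooth on $[0,2]$ and vanishes at 2, because $\sigma=\sigma'=0$ there. Moreover, $\sigma$ decreases and $\sigma\asymp\sqrt n(2\sqrt n-x)^2$. Hence
\begin{equation}\label{kap}
\varkappa=O(n^{-1}),\qquad\int_x^{2\sqrt n}|\varkappa|\,dt=O(\sigma(x)n^{-2}),\qquad D=O(n^{-1/2}).
\end{equation}
If $\sigma(x)\leqslant6\sqrt n$, then both $D-\alpha$ and $v_0^{-1}\EE\int\varkappa v\,dt$ are $O(n^{-3/2})$, and \eqref{key} follows from \eqref{almost}.

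Suppose that $\sigma(x)>6\sqrt n$. For $0\leqslant t\leqslant2\sqrt n$ we have $wG\leqslant tG+\nu u$ by \eqref{mono}. So \eqref{apriori} gives $\nu v=\sigma(t)G+O(\sqrt n\,G+u)$, and by \eqref{mart} and \eqref{kap}
$$
\EE\int_x^\infty\varkappa v\,dt=\frac P\nu\int_x^{2\sqrt n}\varkappa\sigma\,dt+O\big(\sigma(x)n^{-3/2}P+m/n\big).
$$
Since $L\leqslant3\sqrt n$, inequality \eqref{s0} shows that
$$
\frac P\nu=\frac{v_0}{s(x,0)}=\frac{v_0}{\sigma(x)}\Big(1+O\Big(\frac{\sqrt n}{\sigma(x)}\Big)\Big).
$$
By \eqref{D} and \eqref{kap}, the preceding expectation equals $(D-\alpha)v_0+O(n^{-3/2}v_0+m/n)$. Together with \eqref{almost} this proves \eqref{key}.

\medskip

g) We need one more property of $D$. For $x>2\sqrt n$,
$$
-nD_x=n\int_0^\infty\frac{y\,dy}{h^2}\leqslant n\int_0^\infty\frac{y\,dy}{(y+\sqrt n)^4}=\frac16 .
$$
For $x<2\sqrt n$, integration by parts with the help of $\partial_n\sigma=-\sigma'/\omega$ gives
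$$
D=\frac1\omega-\frac1\sigma\int_\omega^{\sqrt n}\frac{(n-z^2)^2}{z^3}\,dz,\qquad
-nD_x=\frac{n\omega^2}{(n-\omega^2)^3}\int_\omega^{\sqrt n}\frac{(n-z^2)^2}{z^3}\,dz<\frac12 .
$$
The last inequality follows on replacing $n-z^2$ by $n-\omega^2$. The function $-nD_x$ depends only on $x/\sqrt n$ and tends to $1/6$ as $x\uparrow2\sqrt n$. So there is an absolute constant $\vartheta<1/2$ such that $D_x\geqslant-\vartheta/n$ for $x\geqslant-\sqrt n$.

Let $c_1$ be the constant in \eqref{key}, and choose $c>c_1/(\frac12-\vartheta)$. Fix an integer $n_1\geqslant\max(n_0,c)$ and a point $x_1\geqslant0$, and put $p=P(x_1,n_1)$. For real $n\geqslant n_1$ the function $P(\cdot,n)$ is a continuous strictly increasing distribution function, since it lies between those for the adjacent integers. Define $\xi(n)$ by $P(\xi(n),n)=p$. By \eqref{m}, \eqref{key} and the continuity of $v_0>0$, the function $\xi$ is nonnegative, nondecreasing and locally Lipschitz, and almost everywhere
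$$
|\xi'(n)-D(\xi(n),n)|\leqslant c_1n^{-3/2}.
$$
Put $z_\pm(n)=\zeta_n(\xi(n)\pm cn^{-1/2})$. Then
\begin{align*}
\pm\frac{z_\pm'}{\partial_x\zeta_n}&=\pm\big[\xi'-D(\xi\pm cn^{-1/2},n)\big]-\tfrac12cn^{-3/2}\\
&\leqslant\big(c_1+\vartheta c-\tfrac12c\big)n^{-3/2}<0 .
\end{align*}
So $z_+$ strictly decreases, $z_-$ strictly increases, and $z_-<z_+$. Both are therefore bounded. Since $\zeta_1(2+t)=t+O(t^2)$ near $t=0$, they have a common limit $z_\infty$, which is also the limit of $n^{1/6}(\xi(n)-2\sqrt n)$. Letting $n\to\infty$ through the integers and using \eqref{TW}, we see that $F_\beta\leqslant p$ to the left of $z_\infty$ and $F_\beta\geqslant p$ to the right of it. Hence
$$
F_\beta(z_-(n_1))\leqslant p\leqslant F_\beta(z_+(n_1)).
$$
This is \eqref{main} for all $x\geqslant0$ and all large $n$.

\medskip

h) Now let $x<0$, with $n$ still a large integer. By g), $P(2\sqrt n,n)\geqslant F_\beta(-1)>0$. Integrating \eqref{s0}, we get
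\begin{equation}\label{left}
-\nu\ln P(x,n)=J_n(x)+O(n+\sqrt n\,|x|),\qquad x\leqslant0 .
\end{equation}
Both $-\nu\ln P(0,n)$ and $J_n(\pm cn^{-1/2})$ are equal to $\frac12n^2\ln3+O(n)$. So \eqref{main} at $x=0$, used for all large $n$, and the monotonicity of $F_\beta$ show that
$$
-\nu\ln F_\beta\big(-(12j)^{1/3}\big)=j+O(\sqrt j),\qquad j\to\infty .
$$
For $x\leqslant\sqrt n$ we have $\sqrt{J_n(x)}\asymp n+\sqrt n|x|$ and $\sigma(x)\asymp\sqrt n\,(n+\sqrt n|x|)$. Therefore, in this range and for every $n\geqslant1$, the function $-\nu\ln C_{n,\beta}(x)$ is also given by the right side of \eqref{left}. A shift of $x\leqslant0$ by $\pm c'n^{-1/2}$, where $c'\leqslant n$, changes $J_n(x)$ by at least an absolute constant times $c'(n+\sqrt n|x|)$. For a large enough $c'=c'(\beta)$ this exceeds both error terms. So \eqref{main} holds for all $x$ when $n\geqslant n_2(\beta)$.

It remains to consider finitely many $n$; fix one of them. As $x\to-\infty$, both $-\nu\ln P(x,n)$ and $-\nu\ln C_{n,\beta}(x)$ equal $nx^2/2+O(|x|)$. For the first this follows from \eqref{s0} if $n\geqslant2$, and $\Lambda_{1,\beta}$ is normal. Next, $a_1\leqslant\Lambda_{n,\beta}\leqslant(\tr T^2)^{1/2}$ for $w=0$, and $\tr T^2$ has a gamma law with scale $2\nu$. Hence $-\nu\ln(1-P(x,n))=x^2/2+O(x)$ as $x\to+\infty$. The same relation holds for $C_{n_2,\beta}$, by the part of \eqref{main} already proved. It then holds for $C_{n,\beta}$, because $I_n(x)=x^2/2+O(\ln x)$ for every fixed $n$. So \eqref{main} holds with some shift outside a bounded interval. On that interval $P(x,n)$ is bounded away from 0 and 1, and a larger shift suffices. This completes the proof.

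\medskip

\textsl{Remark.} In contrast to the binomial inequalities of \cite{ZS}, the theorem does not give the best shift: we know from the discussion above that $c_\beta\geqslant\frac12$ for $\beta=1$, but we have not computed an admissible numerical value. One step of the proof is fully explicit and may be used on its own. By \eqref{s0}, for all $\beta>0$, $n\geqslant2$ and $x\leqslant2\sqrt n$,
$$
-\frac{3\beta}2\sqrt n\leqslant\frac d{dx}\ln\PP\{\Lambda_{n,\beta}\leqslant x\}-\frac\beta2\,\sigma(x)\leqslant3\sqrt n .
$$

\begin{thebibliography}{22}

\bibitem{AD} {\it Alfers D., Dinges H.}, A normal approximation for Beta and Gamma tail probabilities. --- Z. Wahrsch. verw. Geb., 1984, v.~65, p.~399--420.

\bibitem{Bas} {\it Baslingker J.}, Optimal upper tail estimates for the edge eigenvalues of $\beta$-ensembles. --- arXiv:2610.11239.

\bibitem{BBBK} {\it Baslingker J., Basu R., Bhattacharjee S., Krishnapur M.}, Optimal tail estimates in $\beta$-ensembles and applications to last passage percolation. --- Preprint, 2024.

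\bibitem{BK} {\it Baslingker J., Krishnapur M.}, Log-concavity in one-dimensional Coulomb gases and related ensembles. --- Preprint, 2024.

\bibitem{BDG} {\it Ben Arous G., Dembo A., Guionnet A.}, Aging of spherical spin glasses. --- Probab. Theory Related Fields, 2001, v.~120, p.~1--67.

\bibitem{BG} {\it Ben Arous G., Guionnet A.}, Large deviations for Wigner's law and Voiculescu's non-commutative entropy. --- Probab. Theory Related Fields, 1997, v.~108, p.~517--542.

\bibitem{BV} {\it Bloemendal A., Vir\'ag B.}, Limits of spiked random matrices I. --- Probab. Theory Related Fields, 2013, v.~156, p.~795--825.

\bibitem{BEMN} {\it Borot G., Eynard B., Majumdar S.\,N., Nadal C.}, Large deviations of the maximal eigenvalue of random matrices. --- J. Stat. Mech., 2011, P11024.

\bibitem{BoG} {\it Borot G., Guionnet A.}, Asymptotic expansion of $\beta$ matrix models in the one-cut regime. --- Comm. Math. Phys., 2013, v.~317, p.~447--483.

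\bibitem{DM} {\it Dean D.\,S., Majumdar S.\,N.}, Large deviations of extreme eigenvalues of random matrices. --- Phys. Rev. Lett., 2006, v.~97, 160201.

\bibitem{DV} {\it Dumaz L., Vir\'ag B.}, The right tail exponent of the Tracy--Widom $\beta$ distribution. --- Ann. Inst. H. Poincar\'e Probab. Statist., 2013, v.~49, p.~915--933.

\bibitem{DE} {\it Dumitriu I., Edelman A.}, Matrix models for beta ensembles. --- J. Math. Phys., 2002, v.~43, p.~5830--5847.

\bibitem{EKS} {\it Eichelsbacher P., Kriecherbauer T., Sch\"uler K.}, Precise deviations results for the maxima of some determinantal point processes: the upper tail. --- SIGMA, 2016, v.~12, 093.

\bibitem{H} {\it Harremo\"es P.}, Bounds on tail probabilities in exponential families. --- arXiv:1601.05179.

\bibitem{HW} {\it Hutzenthaler M., Wakolbinger A.}, Ergodic behavior of locally regulated branching populations. --- Ann. Appl. Probab., 2007, v.~17, p.~474--501.

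\bibitem{JM} {\it Johnstone I.\,M., Ma Z.}, Fast approach to the Tracy--Widom law at the edge of GOE and GUE. --- Ann. Appl. Probab., 2012, v.~22, p.~1962--1988.

\bibitem{LR} {\it Ledoux M., Rider B.}, Small deviations for beta ensembles. --- Electron. J. Probab., 2010, v.~15, p.~1319--1343.

\bibitem{Liu} {\it Liu J.}, Tail asymptotics for gaps in unitary ensembles and the Airy point process. --- arXiv:2611.13666.

\bibitem{N} {\it Nagoya H.}, Hypergeometric solutions to Schr\"odinger equations for the quantum Painlev\'e equations. --- J. Math. Phys., 2011, v.~52, 083509.

\bibitem{RRV} {\it Ram\'\i rez J., Rider B., Vir\'ag B.}, Beta ensembles, stochastic Airy spectrum, and a diffusion. --- J. Amer. Math. Soc., 2011, v.~24, p.~919--944.

\bibitem{Tails} Tail asymptotics of the Tracy--Widom $\beta$ distribution to all orders. --- arXiv:2612.41254.

\bibitem{ZS} {\it Zubkov A.\,M., Serov A.\,A.}, A complete proof of universal inequalities for the distribution function of the binomial law. --- Theory Probab. Appl., 2013, v.~57, p.~539--544.

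\end{thebibliography}
\end{document}
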